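# Random sections of nearly logarithmic dimension for stopping and restarting in box-constrained global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** A stochastic search is often asked to return, with high probability, a point in the best $\epsilon$-fraction of its domain. We show that, for the uniform measure on a box of any dimension $d$, this task reduces to optimization in roughly $\ln(1/\epsilon)$ variables. For $1/\ln(1/\epsilon)\le\alpha\le1/2$, we construct a random linear section of dimension $O(\ln(1/\epsilon)\ln^2(1/\alpha))$ that, for each Borel objective, meets the best $\epsilon$-quantile with probability at least $\epsilon^\alpha$. The section is drawn without looking at the objective, and for large $d$ any such section needs dimension of order at least $\ln(1/\epsilon)$. Solving independent sections gives a multistart method with a proven failure probability. For exactly evaluated polynomials of degree at most $k$, we deduce nearly matching bounds on the worst-case number of evaluations needed to reach the quantile with probability $1/2$. It lies between $(ct/\ln^2t)^k$ and $(Ct\ln^2t)^k$ whenever $t=\min\{d,\ln(1/\epsilon)\}/k\ge400$, with $c$ and $C$ absolute constants. These bounds count evaluations, not arithmetic.

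**Keywords** Stopping criteria · Multistart · Random embeddings · Quantile search · Evaluation complexity

## 1 Introduction

A random search can seldom promise to find a global minimizer. A more modest goal is to reach the best $\epsilon$-quantile of the domain with probability at least $1-\delta$. Pure random search does so in about $\epsilon^{-1}\ln(1/\delta)$ evaluations, whatever the objective and the dimension [3]. Pure adaptive search needs only about $\ln(1/\epsilon)$ iterations [21], but it presupposes a way to sample from the improving region. It is natural to ask how much of this gap can be closed by a method that only evaluates the objective and must decide for itself when to stop.

Zabinsky, Bulger and Khompatraporn [20] approached the question through a model. They described each run of a heuristic as a hesitant adaptive search [4] whose probability of improvement is a power of the current quantile. Their method restarts until the failure probability of the fitted model falls below $\delta$. As they point out, the true failure probability may be quite different. Later work in this direction [16] keeps the same model. Other studies of restarting [8,11,18] schedule the runs of a given heuristic efficiently, but do not certify the quantile that has been reached.

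A separate literature restricts the objective to random subspaces. Wang et al. [19] used Gaussian embeddings and Nayebi et al. [13] used hashing, in both cases for objectives that vary in only a few directions. Cartis et al. [5] treated general Lipschitz objectives and bounded the probability that a Gaussian subspace contains a point of nearly optimal value. For a fixed subspace dimension, their general bound decays exponentially with the ambient dimension $d$. Gupta et al. [7] analyzed a sequence of random subspaces in terms of the distribution of the restricted minima, which depends on the objective.

The results closest to ours come from theoretical computer science and probability. Write $u=\ln(1/\epsilon)$. Klartag and Regev [10] showed that a random subspace of dimension $O(u^3)$ approximately preserves the measure of any given subset of the sphere of measure at least $\epsilon$. If the set only has to be met, dimension $O(u)$ can be deduced from a Gaussian inequality of Neeman [14]. These results depend on rotation invariance and do not transfer to the box $[-1,1]^d$. There a central Gaussian section of fixed dimension stays within distance $o(\sqrt d)$ of the center, while nearly all of the volume lies at distance about $\sqrt{d/3}$. On the Boolean cube, Amireddy et al. [1] used hypercontractivity to show that a randomly hashed subcube is a good sample. Their argument, adapted to small sets, is our Proposition 1. It gives dimension of order $u^2$, and hash collisions prevent that construction from doing better.

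In this paper we construct sections of the box whose dimension is nearly linear in $u$. For $1/u\le\alpha\le1/2$, a section of dimension $O(u\ln^2(1/\alpha))$ meets any given Borel set of measure $\epsilon$ with probability at least $\epsilon^\alpha$ (Theorem 1). A power law of the kind postulated in [20] therefore holds for every objective, provided that a run consists of solving a random section. The main step is to analyze a high-dimensional product of independent samples, and then to replace its factors one at a time by sets of low dimension.

We then determine, up to logarithmic factors in the base of the exponential, how many evaluations quantile search requires for polynomial objectives (Theorem 2). No convexity or sparsity is assumed. For fixed degree $k$ and any $d\ge u$, the answer is $u^{k+o(1)}$. By comparison, the cost of learning a uniformly accurate polynomial surrogate grows polynomially with $d$; see [6] for the Boolean case.

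The remaining sections proceed as follows. Section 2 fixes the problem and notation. Section 3 defines the random sections and Sect. 4 analyzes them. Section 5 turns them into a stopping and restarting strategy and bounds its cost. Section 6 proves the lower bounds, and Sect. 7 discusses limitations.

## 2 Optimization problem

We wish to minimize a Borel function

$$f:S\to\mathbb R,\qquad S=[-1,1]^d,$$

where $S$ carries the uniform probability measure $\mu$. The range distribution has cumulative distribution function $p(y)=\mu(\{x:f(x)\le y\})$. For $\epsilon\in(0,1)$, the *target region* is

$$T_\epsilon=\{x\in S:f(x)\le y_\epsilon\},\qquad y_\epsilon=\inf\{y:p(y)\ge\epsilon\}.$$

Right continuity of $p$ gives $\mu(T_\epsilon)\ge\epsilon$. When $p$ is continuous, $T_\epsilon$ is contained in the target region $\{x:p(f(x))\le\epsilon\}$ of [20]. Our lower bounds hold for either definition.

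Cost is measured in evaluations of $f$, and each evaluation returns the exact value. Let $N(d,k,\epsilon)$ be the least $N$ such that some randomized algorithm, making at most $N$ adaptively chosen evaluations in $S$, outputs a point of $T_\epsilon$ with probability at least $1/2$ for every polynomial $f$ of total degree at most $k$. Here $k\ge1$, and the algorithm knows $d$, $k$ and $\epsilon$.

Throughout, $u=\ln(1/\epsilon)$. The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line.

## 3 Blockwise random sections

This section defines a random finite set $Z\subseteq S$ whose linear span has small dimension. We call $S\cap\operatorname{span}Z$ a *Blockwise Random Section* (BRS).

The construction acts on the binary digits of the coordinates. For a countable set $J$, let $\Omega_J=\{-1,1\}^J$ and let $\nu$ denote the uniform product measure on it. Put $I=\{1,\dots,d\}\times\{1,2,\dots\}$, and for a bounded real family $\omega=(\omega_e)_{e\in I}$ define

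$$\Lambda(\omega)_i=\sum_{\ell\ge1}2^{-\ell}\omega_{(i,\ell)},\qquad i=1,\dots,d.$$

The map $\Lambda$ is linear, sends $\Omega_I$ into $S$, and carries $\nu$ to $\mu$. It therefore suffices to build a subset of $\Omega_I$ whose span has small dimension.

The building block is a hashed set, as in [1,13]. It takes a set $J$ of digits and an integer $M\ge2$. All random choices below are independent and uniform.

**HASH**$(J,M)$

1. Set $n=\lceil5\ln^2M\rceil$.
2. For each $e\in J$, draw a bucket $h(e)\in\{1,\dots,n\}$ and a sign $\sigma_e\in\{-1,1\}$.
3. Draw $z^1,\dots,z^M\in\{-1,1\}^n$.
4. Output $\omega^1,\dots,\omega^M\in\Omega_J$, where $\omega^l_e=\sigma_ez^l_{h(e)}$.

Each output is a combination, with coefficients $\pm1$, of the $n$ *bucket vectors* $(\sigma_e1_{\{h(e)=i\}})_{e\in J}$, $i=1,\dots,n$.

The full construction divides the digits into blocks and uses several small hashed sets in each block. Its parameters satisfy $1/u\le\alpha\le1/2$.

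**BRS**$(\epsilon,\alpha)$

1. Set $B=\lceil u/\ln(1/\alpha)\rceil$, $K=\lceil4\alpha^{-3}\rceil$ and $W=\lceil4\ln(8/\alpha)\rceil$.
2. Place each $e\in I$ in a random one of the blocks $I_1,\dots,I_B$.
3. For $j=1,\dots,B$, let $Z_j$ be the union of $W$ independent copies of HASH$(I_j,4K)$.
4. Output $Z=\Lambda(Z_1\times\dots\times Z_B)$.

In the last step we identify $\Omega_I$ with $\Omega_{I_1}\times\dots\times\Omega_{I_B}$.

## 4 Behavior of blockwise random sections

The analysis rests on three propositions. The first compares a hashed set with an independent sample. The second treats a product of independent samples over the blocks. The third allows the factors of that product to be exchanged for hashed sets.

For $\theta\in[-1,1]$, call random elements $\omega,\omega'$ of $\Omega_J$ *$\theta$-correlated* if the pairs $(\omega_e,\omega'_e)$ are independent and each consists of two uniform signs with $E[\omega_e\omega'_e]=\theta$. We use the small-set expansion inequality: if $\nu(A)=a$, then

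$$P[\omega\in A,\ \omega'\in A]\le a^{2/(1+|\theta|)}.\tag{1}$$

For finite $J$ and $\theta\ge0$, this consequence of hypercontractivity is proved in [15, Sect. 9.5]. The left side has the Fourier expansion $\sum_{F\subseteq J}\theta^{|F|}\widehat{1_A}(F)^2$, so replacing $\theta$ by $|\theta|$ cannot decrease it. The countable case follows by approximating $A$ in measure by sets that depend on finitely many digits.

We also use the Cauchy–Schwarz bound $P[X>0]\ge(EX)^2/E[X^2]$ for a nonnegative random variable $X$ with positive mean.

**Proposition 1** *If $A\subseteq\Omega_J$ is a Borel set of measure $a$, then HASH$(J,M)$ meets $A$ with probability at least $\frac14\min\{1,Ma\}$.*

*Proof* Assume $a>0$, and let $X$ be the fraction of indices $l$ with $\omega^l\in A$. Each $\omega^l$ has law $\nu$, so $EX=a$. Given $z^1$ and $z^2$, the points $\omega^1$ and $\omega^2$ are $\theta$-correlated with $\theta=\langle z^1,z^2\rangle/n$. Put $\gamma=2|\theta|/(1+|\theta|)\in[0,1]$. Then

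$$a^{2/(1+|\theta|)}=M^\gamma(a^2)^{1-\gamma}(a/M)^\gamma\le M^{2|\theta|}\max\{a^2,a/M\}.$$

Since $\theta$ is the average of $n$ independent uniform signs,

$$E[M^{2|\theta|}]\le2E[e^{2\theta\ln M}]\le2e^{2(\ln M)^2/n}\le2e^{2/5}<3.$$

The diagonal terms of $E[X^2]$ contribute $a/M$. Applying (1) to the other terms gives

$$E[X^2]\le a/M+3\max\{a^2,a/M\}\le4\max\{a^2,a/M\},$$

and the Cauchy–Schwarz bound completes the proof. □

With $M=\lceil1/\epsilon\rceil$, Proposition 1 already gives a section of dimension about $5u^2$. A single hashed set cannot do much better. Consider an orthant of measure about $\epsilon$, which prescribes the leading digits of about $\log_2(1/\epsilon)$ coordinates. With $o(u^2)$ buckets, two of these digits are likely to share a bucket and demand opposite signs from it.

The next proposition puts dimension aside. It shows that a small independent sample in each block is enough if all combinations are allowed.

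**Proposition 2** *Let $B$ and $K$ be positive integers, and divide $I$ into $B$ random blocks as in BRS. Draw $\omega^1,\dots,\omega^K$ independently from $\nu$ on $\Omega_I$, and let $P_j$ consist of their restrictions to $I_j$. If $A\subseteq\Omega_I$ is Borel and $\nu(A)\ge\epsilon$, then*

$$P[P_1\times\dots\times P_B\text{ meets }A]\ge\exp\left(-Be^{2u/B}/K\right).$$

*Proof* For $v\in\{1,\dots,K\}^B$, let $\omega(v)$ agree with $\omega^{v_j}$ on $I_j$ for each $j$. Let $X$ be the fraction of vectors $v$ with $\omega(v)\in A$. Each $\omega(v)$ has law $\nu$, so $EX=a$, where $a=\nu(A)$.

Suppose that $v$ and $v'$ agree in $s$ places. Each digit, independently of the others, falls in one of the corresponding blocks with probability $s/B$. In that case $\omega(v)$ and $\omega(v')$ share the digit, and otherwise their digits are independent. The two points are thus $(s/B)$-correlated. By (1) and $a\ge e^{-u}$,

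$$P[\omega(v)\in A,\ \omega(v')\in A]\le a^{2-2s/B}\le a^2e^{2us/B}.$$

For independent uniform $v$ and $v'$, the number $s$ is binomial with parameters $B$ and $1/K$. Hence

$$E[X^2]\le a^2\left(1+\frac{e^{2u/B}-1}{K}\right)^B\le a^2\exp\left(Be^{2u/B}/K\right),$$

and the Cauchy–Schwarz bound applies. □

This product may span $BK$ dimensions. To reduce that number we replace its factors one at a time, in the manner of Lindeberg's method. A replacement need not resemble an independent sample in distribution. It only has to meet each set about as often.

**Proposition 3** *Let $P_1,\dots,P_B,Z_1,\dots,Z_B$ be independent random finite lists, with $P_j$ and $Z_j$ drawn from a measurable space $\Omega_j$. Suppose that, for some $\eta\in[0,1]$,*

$$P[Z_j\text{ meets }F]\ge(1-\eta)P[P_j\text{ meets }F]\tag{2}$$

*for every $j$ and every measurable $F\subseteq\Omega_j$. Then every measurable $A\subseteq\Omega_1\times\dots\times\Omega_B$ satisfies*

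$$P[Z_1\times\dots\times Z_B\text{ meets }A]\ge(1-\eta)^BP[P_1\times\dots\times P_B\text{ meets }A].$$

*Proof* For $0\le j\le B$, let $H_j=Z_1\times\dots\times Z_j\times P_{j+1}\times\dots\times P_B$. Fix $j\ge1$ and condition on the $B-1$ factors common to $H_{j-1}$ and $H_j$. Let $F$ be the set of points of $\Omega_j$ that can be completed to a point of $A$ by choosing one element from each of those factors. This is a finite union of measurable slices of $A$.

Now $H_j$ meets $A$ exactly when $Z_j$ meets $F$, and $H_{j-1}$ meets $A$ exactly when $P_j$ meets $F$. Both lists are independent of the conditioning, so (2) gives

$$P[H_j\text{ meets }A]\ge(1-\eta)P[H_{j-1}\text{ meets }A].$$

Apply this for $j=1,\dots,B$. □

Combining the three propositions gives our first main result.

**Theorem 1** *Let $d\ge1$ and $1/u\le\alpha\le1/2$. The output $Z$ of BRS$(\epsilon,\alpha)$ has at most $\epsilon^{-C}$ points, and*

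$$\dim\operatorname{span}Z\le Cu\ln^2(1/\alpha).$$

*For every Borel set $A\subseteq S$ with $\mu(A)\ge\epsilon$,*

$$P[Z\text{ meets }A]\ge\epsilon^\alpha.$$

*Proof* The assumptions give $u\ge1/\alpha\ge2$. It follows that

$$B\le2u,\qquad B\le\frac{2u}{\ln(1/\alpha)},\qquad e^{2u/B}\le\alpha^{-2}.$$

Each of the $BW$ hashed sets has $n=\lceil5\ln^2(4K)\rceil$ bucket vectors. Extend them by zero outside their blocks and apply $\Lambda$. This gives

$$D=BWn\tag{3}$$

vectors of $\mathbb R^d$, and every point of $Z$ is a combination of them with coefficients in $\{-1,0,1\}$. Both $W$ and $\ln(4K)$ are at most $C\ln(1/\alpha)$. Therefore $D\le Cu\ln^2(1/\alpha)$ and $|Z|\le(4KW)^B\le e^{Cu}$.

Next condition on the blocks, and take $P_1,\dots,P_B$ as in Proposition 2, independently of the hashed sets. These lists are then independent, and $P_j$ is an independent sample of size $K$ from $\Omega_{I_j}$. We check (2) with $\eta=\alpha/8$. Let $F\subseteq\Omega_{I_j}$ have measure $a$.

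If $a\le1/(4K)$, Proposition 1 shows that a single hashed set meets $F$ with probability at least $Ka$. This is at least the probability that $P_j$ meets $F$. If $a>1/(4K)$, each of the $W$ hashed sets meets $F$ with probability at least $1/4$, so $Z_j$ misses $F$ with probability at most $(3/4)^W\le e^{-W/4}\le\alpha/8$. In both cases (2) holds.

Apply Proposition 3 to $\Lambda^{-1}(A)$, which has measure at least $\epsilon$. Averaging over the blocks and then using Proposition 2, we obtain

$$P[Z\text{ meets }A]\ge(1-\alpha/8)^B\exp\left(-Be^{2u/B}/K\right).$$

The first factor is at least $e^{-\alpha B/4}\ge e^{-\alpha u/2}$. For the second, $Be^{2u/B}/K\le2u\alpha^{-2}\cdot\alpha^3/4=\alpha u/2$. The product is at least $e^{-\alpha u}=\epsilon^\alpha$. □

The parameter $\alpha$ trades the dimension of a section against its chance of success. For fixed $\alpha$ the dimension is $O(u)$. For $\alpha=1/u$ it is $O(u\ln^2u)$, and the success probability is at least $1/e$.

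Apart from the measure it induces, the only property of $\Lambda$ used in the proof is linearity. Theorem 1 therefore also holds for the uniform measure on $\{-1,1\}^d$, and on any evenly spaced grid with $2^\ell$ points per axis. In those cases only finitely many digits are drawn.

## 5 Multistart section search

We now use the sections to restart and terminate a search. Each run solves one section, and the framework keeps an upper bound $p_{\mathrm{FAIL}}$ on the probability that all runs so far have missed the target. We call this *Multistart Section Search* (MSS). Its parameters are $\epsilon$, a failure tolerance $\delta\in(0,1)$, and $\alpha\in[1/u,1/2]$.

**MSS**$(\epsilon,\delta,\alpha)$

1. Set $p_{\mathrm{FAIL}}=1$.
2. While $p_{\mathrm{FAIL}}>\delta$:
   - draw a new set $Z$ from BRS$(\epsilon,\alpha)$;
   - find a point $x\in S$ with $f(x)\le\min_Zf$;
   - multiply $p_{\mathrm{FAIL}}$ by $1-\epsilon^\alpha$.
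3. Output the best of the points found.

A run may minimize over $Z$, over its convex hull, or over the whole section. All three lie in $S$, so no projection onto the box is needed.

**Proposition 4** *For every Borel objective, MSS terminates after at most $\lceil\epsilon^{-\alpha}\ln(1/\delta)\rceil$ runs, and its output lies in $T_\epsilon$ with probability at least $1-\delta$.*

*Proof* The output lies in $T_\epsilon$ whenever one of the sets $Z$ meets $T_\epsilon$. By Theorem 1, the probability that $R$ independent sets all miss it is at most $(1-\epsilon^\alpha)^R\le\exp(-R\epsilon^\alpha)$. □

Proposition 4 plays the part of [20, Proposition 7], with no model to fit. It says nothing about the cost of a run, and some assumption on $f$ is needed for that. An unrestricted objective can hide its target in any one of about $1/\epsilon$ disjoint slabs. The next three propositions give classes of objectives for which a run needs few evaluations.

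**Proposition 5** *Let $f$ be a polynomial of degree at most $k$, and suppose that $t=\min\{d,u\}/k\ge2$. Then MSS$(\epsilon,\delta,k/u)$ can be carried out with at most*

$$(Ct\ln^2t)^k\lceil\ln(1/\delta)\rceil$$

*evaluations, all at points chosen before any value is observed.*

*Proof* The choice $\alpha=k/u$ lies in $[1/u,1/2]$. By Theorem 1, the span of each $Z$ has dimension

$$D'\le\min\{d,\ Cu\ln^2(u/k)\}\le Ckt\ln^2t.$$

The restrictions to $Z$ of the polynomials of degree at most $k$ therefore form a vector space of dimension

$$r\le\binom{D'+k}{k}\le\big(e(1+D'/k)\big)^k\le(Ct\ln^2t)^k.$$

Take a basis $g_1,\dots,g_r$ of this space. The matrix $(g_i(x))_{i\le r,\,x\in Z}$ has rank $r$, so we can choose $x_1,\dots,x_r\in Z$ whose columns are independent. This choice does not involve $f$. The values $f(x_1),\dots,f(x_r)$ determine $f$ on all of $Z$, and hence determine a minimizer on $Z$ and its value. Finally, $\epsilon^{-\alpha}=e^k$, so there are at most $3^k\lceil\ln(1/\delta)\rceil$ runs. □

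Quantile search depends only on how the objective orders the points, and the method of [20] uses function values only through comparisons. MSS can be run in the same way, by an inference argument due to Kane, Lovett and Moran [9]. For the rest of this section let $L=\binom{D+k}{k}$, with $D$ as in (3).

**Proposition 6** *Let $f=\psi\circ q$, where $q$ is a polynomial of degree at most $k$, $\psi$ is strictly increasing, and both are unknown. A minimizer of $f$ on $Z$ can be found with at most $CuL\ln L$ evaluations in expectation, using the values only in comparisons.*

*Proof* For each $x\in Z$, fix a representation with $D$ coefficients in $\{-1,0,1\}$, as after (3). Let $m(x)\in\{-1,0,1\}^L$ list the monomials of degree at most $k$ in those coefficients. Then $q(x)$ is a linear function of $m(x)$.

Say that a list of points *excludes* $x$ if, for some member $x_0$, the vector $m(x)-m(x_0)$ is a nonnegative combination of differences $m(x')-m(x'')$ between members with $f(x')\ge f(x'')$. This can be checked from comparisons within the list, and it implies $f(x)\ge f(x_0)$.

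Choose $s\le CL\ln L$ with $2^{s-1}>(4s+1)^L$. We claim that among any $s$ points, one is excluded by the others. Order them so that $f(x_1)\le\dots\le f(x_s)$, and put $\Delta_i=m(x_{i+1})-m(x_i)$. By the pigeonhole principle, two different subfamilies of $\Delta_1,\dots,\Delta_{s-1}$ have the same sum. Thus $\Delta_i=\sum_{j<i}\gamma_j\Delta_j$ for some $i$ and some $\gamma_j\in\{-1,0,1\}$. Consequently

$$m(x_{i+1})-m(x_1)=\sum_{j<i}(1+\gamma_j)\Delta_j,$$

which proves the claim. It follows that among any $2s$ points, at least half are excluded by the others.

Now draw $2s-1$ independent uniform points from what remains of $Z$, evaluate them, and delete every point that they exclude. By symmetry, a further uniform point would be excluded with probability at least $1/2$. Each such round therefore at least halves the expected number of remaining points, and the expected number of rounds until none remain is at most $\log_2|Z|+3\le Cu$. The best evaluated point is then a minimizer on $Z$. □

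For fixed $k$ and $\delta$, the comparison version of MSS thus needs at most $u^{k+1+o(1)}$ evaluations in expectation.

The last class includes sums of ratios of polynomials and sums of Gaussian wells. We use a theorem of Sontag [17]. It states that if $\beta(\xi,x)$ is real analytic, with $\xi$ in an $r$-dimensional analytic manifold and $x$ in a connected analytic manifold, then almost every choice of $2r+1$ points $x_i$ has the following property: any two functions $\beta(\xi,\cdot)$ and $\beta(\xi',\cdot)$ that agree at all the $x_i$ agree everywhere.

**Proposition 7** *Let $f=\Psi(q_1,\dots,q_s)$, where $\Psi$ is a known real analytic function on an open set $O\subseteq\mathbb R^s$, and $q_1,\dots,q_s$ are unknown polynomials of degree at most $k$ that jointly map $S$ into $O$. With probability one, the values of $f$ at $2sL+1$ independent uniform points of the convex hull of $Z$ determine $f$ on $Z$.*

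*Proof* Let $H$ be the convex hull of $Z$. Consider the $s$-tuples $\xi$ of polynomials of degree at most $k$ on the affine hull of $H$ that map $H$ into $O$. Since $H$ is compact, they form an open subset of a vector space of dimension at most $sL$. Apply Sontag's theorem to $\beta(\xi,x)=\Psi(\xi(x))$, with $x$ in the relative interior of $H$. The observed values determine $f$ there, and by continuity on all of $H$. □

## 6 Lower bounds

We show first that the dimension in Theorem 1 is optimal up to the factor $\ln^2(1/\alpha)$ and a constant. In particular, it has the right order for every fixed $\alpha$.

**Proposition 8** *Let $\epsilon<2^{-17}$, $m=\lceil\log_2(1/\epsilon)\rceil-1$ and $d\ge m$. Suppose that a random affine subspace of dimension at most $D$, whose law does not depend on $f$, meets $T_\epsilon$ with probability at least $\epsilon^{1/2}$ for every convex $f$. Then $D>m/10$.*

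*Proof* For $\sigma\in\{-1,1\}^m$, let $f_\sigma(x)=\max_{i\le m}(-\sigma_ix_i)$. The set $\{f_\sigma<0\}$ consists of the points whose first $m$ coordinates have the strict sign pattern $\sigma$. Its measure is $2^{-m}>\epsilon$, so it contains the target region of $f_\sigma$. Since $\epsilon\ge2^{-m-1}$, the expected number of sign patterns met by the subspace is at least $2^m\epsilon^{1/2}\ge2^{(m-1)/2}$.

On the other hand, $m$ hyperplanes divide a space of dimension at most $D$ into at most $\sum_{i\le D}\binom mi$ cells [12, Sect. 6.1]. If $D\le m/10$, the entropy bound for binomial sums makes this at most $2^{0.47m}$. That is less than $2^{(m-1)/2}$, because $m\ge17$. □

The next bound applies to every algorithm, whether or not it uses sections. We hide one negative coefficient among many random positive ones. The information estimate in the proof follows the approach of Arias-Castro, Candès and Davenport [2] to adaptive sensing.

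**Proposition 9** *If $t=\min\{d,u\}/k\ge400$, then*

$$N(d,k,\epsilon)\ge\frac1{128}\left(\frac{t}{16\ln^2t}\right)^k.$$

*Proof* Let $m=\lfloor t/\ln t\rfloor$ and $Q=m^k$. Then $m\ge64$, $km\le d$, and $k\ln(m!)<kt\le u$. Rescale $km$ of the coordinates to $[0,1]$ and call them $w_{l,j}$, for $l\le k$ and $j\le m$. For $J=(j_1,\dots,j_k)\in\{1,\dots,m\}^k$, put

$$\phi_J=\prod_{l=1}^kw_{l,j_l},\qquad\Phi=\sum_J\phi_J=\prod_{l=1}^k\sum_{j=1}^mw_{l,j}.$$

Let $b=\sqrt{8\ln(16Q)}$ and $\beta=2^{k+1}b$, and let the $\xi_J$ be independent standard normal variables. Define random polynomials of degree at most $k$ by

$$f_0=\sum_{J'}(b+\xi_{J'})\phi_{J'},\qquad f_J=f_0-\beta\phi_J.$$

The event $G$ that $|\xi_{J'}|\le b/2$ for all $J'$ fails with probability at most $2Qe^{-b^2/8}=1/8$. On $G$,

$$\tfrac12b\,\Phi-\beta\phi_J\le f_J\le\tfrac32b\,\Phi-\beta\phi_J.\tag{4}$$

We first show that a point of the target region nearly identifies $J$. Consider the set on which $\sum_{j\ne j_l}w_{l,j}<w_{l,j_l}$ for every $l$. Its measure is

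$$\left(\int_0^1\frac{v^{m-1}}{(m-1)!}\,\mathrm dv\right)^k=(m!)^{-k}>\epsilon.$$

On this set $0<\Phi<2^k\phi_J$, so the upper bound in (4) is negative. Hence, on $G$, the function $f_J$ is negative on a set of measure greater than $\epsilon$, and therefore throughout its target region. By the lower bound in (4), every target point $x$ satisfies

$$J\in\mathcal L(x),\qquad\text{where }\mathcal L(x)=\{J':\phi_{J'}(x)>2^{-k-2}\Phi(x)\}.$$

For every $x\in S$, the set $\mathcal L(x)$ has at most $2^{k+2}\le Q/8$ elements.

Take an algorithm as in the definition of $N=N(d,k,\epsilon)$, with output $\hat x$. We may assume that it always makes exactly $N$ evaluations. Let $P_0$ and $P_J$ be the joint laws of its internal randomness and its observations when the objective is $f_0$ and $f_J$, respectively. The preceding paragraph gives

$$P_J[J\in\mathcal L(\hat x)]\ge\frac38\ \text{ for each }J,\qquad\frac1Q\sum_JP_0[J\in\mathcal L(\hat x)]\le\frac18.\tag{5}$$

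We next bound the divergence between these laws. The $i$th evaluation, at $x_i$, returns the inner product of the coefficient vector with $\phi(x_i)=(\phi_{J'}(x_i))_{J'}\in\mathbb R^Q$. Let $v_i$ be the component of $\phi(x_i)$ orthogonal to $\phi(x_1),\dots,\phi(x_{i-1})$, scaled to unit length. If that component vanishes, set $v_i=0$; the evaluation is then determined by the earlier ones.

If $v_i\ne0$, then given the past, the evaluation is equivalent to observing the inner product of the coefficient vector with $v_i$. The coefficient vector is normal with identity covariance. By induction on $i$, conditioning on the past fixes its projection onto the span of the earlier query vectors and leaves the orthogonal component with its original normal law. The new observation is therefore normal with variance one, and its means under $P_0$ and $P_J$ differ by $\beta v_i(J)$. The chain rule for Kullback–Leibler divergence gives

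$$\sum_J\mathrm{KL}(P_0\,\|\,P_J)=\frac{\beta^2}2\,E_0\sum_{i=1}^N\sum_Jv_i(J)^2\le\frac{\beta^2N}2.$$

By (5), Pinsker's inequality and concavity of the square root,

$$\frac14\le\frac1Q\sum_J\sqrt{\tfrac12\mathrm{KL}(P_0\,\|\,P_J)}\le\sqrt{\frac{\beta^2N}{4Q}}.$$

Thus

$$N\ge\frac{Q}{4\beta^2}=\frac{(m/4)^k}{128\ln(16m^k)}.$$

The result follows from $m\ge t/(2\ln t)$ and $\ln(16m^k)\le2k\ln t\le(2\ln t)^k$. □

Together with Proposition 5, this gives our second main result.

**Theorem 2** *If $t=\min\{d,\ln(1/\epsilon)\}/k\ge400$, then*

$$\left(\frac{ct}{\ln^2t}\right)^k\le N(d,k,\epsilon)\le\left(Ct\ln^2t\right)^k,$$

*and the upper bound is achieved with nonadaptive evaluations. Moreover, if $\epsilon\to0$ and $k=k(\epsilon)$, then*

$$\sup_dN(d,k,\epsilon)=\epsilon^{-o(1)}\quad\text{if and only if}\quad k=o(\ln(1/\epsilon)).$$

*Proof* The two bounds are Proposition 9 and Proposition 5 with $\delta=1/2$.

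Suppose that $k=o(u)$, and put $\tau=u/k$. The dimension bound $Ck\tau\ln^2\tau$ in the proof of Proposition 5 holds for every $d$. That proof therefore gives $\ln N(d,k,\epsilon)\le u\ln(C\tau\ln^2\tau)/\tau=o(u)$, uniformly in $d$.

Conversely, suppose that $k\ge\gamma u$ along a sequence $\epsilon\to0$, for some $\gamma>0$. Decrease $\gamma$ so that every $t\ge1/\gamma$ satisfies $t\ge400$ and $ct/\ln^2t\ge e$. Take $d\ge u$ and $k'=\lfloor\gamma u\rfloor$. Since $N$ is nondecreasing in the degree, $N(d,k,\epsilon)\ge N(d,k',\epsilon)\ge e^{k'}\ge\epsilon^{-\gamma}/e$ for all small $\epsilon$ in the sequence. □

## 7 Conclusion

For any Borel objective on a box, reaching the best $\epsilon$-quantile reduces to solving random sections whose dimension is nearly $\ln(1/\epsilon)$, however large the original dimension. The reduction gives a stopping rule whose failure probability is proven rather than estimated. For polynomial objectives, the resulting number of evaluations is nearly optimal among all algorithms. It is smaller than every power of $1/\epsilon$, uniformly in the dimension, exactly when the degree is $o(\ln(1/\epsilon))$.

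The results have several limitations. They count exact evaluations. Minimizing an interpolant by enumerating $Z$ may involve $\epsilon^{-C}$ candidates, and interpolation can amplify noise. The constants in BRS are large, so for values of $\epsilon$ met in practice the single hashed set of Proposition 1 has the smaller dimension. We have not carried out numerical experiments. Finally, when $\epsilon$ is exponentially small in $d$, as in the experiments of [20], Theorem 1 saves at most a constant factor in dimension, and Proposition 8 shows that this is unavoidable.

Two questions remain open. For constant success probability and large $d$, the least dimension of a section lies between the orders $u$ and $u\ln^2u$, and we do not know whether it is linear in $u$. The construction also uses the product structure of the box, and it would be valuable to know which other convex bodies admit such sections.
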